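# Gaussian Process-Based Learning Control of Underactuated Balance Robots with Local Convergence to Zero Tracking Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Existing guarantees for Gaussian process (GP)-based control of underactuated balance robots bring the tracking error into a ball. We present a controller that brings it to zero. The controller re-plans the balance motion on a preview window of length $O(\ln^2 t)$ and updates a weighted GP with noisy samples. We assume exact state measurements, a model residual in the reproducing kernel Hilbert space of a smooth kernel, and a bounded balance motion with hyperbolic internal dynamics and a uniformly controllable linearization. The initial state, the initial model and a guess of that motion must be sufficiently accurate. Then, with any prescribed probability below one, the robot stays balanced for all time and the error converges to zero in a single run. No persistent excitation, periodicity or growing gain is needed. The squared error accumulated up to time $T$ is $o(\sqrt T)$, at a rate set by the complexity of the balance motion. We verify the conditions on this motion for slow references of a 3-link pendulum, and for references of any speed of cart and rotary pendulums with sufficiently small pivot damping.*

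## 1 Introduction

In an underactuated balance robot, the inputs that move the actuated joints along a reference must also keep the unactuated joints from falling. The robot is non-minimum phase, which obstructs exact tracking by causal feedback [2]. Control based on the external and internal convertible (EIC) form [3] steers the unactuated coordinates to a balance equilibrium manifold (BEM) and tracks approximately. Stable inversion [4] tracks exactly by computing a bounded solution of the unactuated dynamics, which can be approximated from a finite preview [5]. Both methods need the robot model.

Gaussian process (GP) regression supplies such a model from data. GP-based controllers for balance robots were given in [6,7], and [8] alternates planning and learning over repeated trials. Our starting point is the work of Han and Yi [1]. Their Theorem 1 states that, under two GP-based EIC controllers, a quadratic function of the error satisfies
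$$\Pr\{\dot V\le-\gamma V+\rho+\varpi\}\ge\eta ,$$
and that the error approaches a ball. The term $\rho$ comes from the BEM approximation and $\varpi$ from the GP error. The proof assumes affine bounds on the neglected terms and an inequality between these bounds and the gains.

Vanishing errors are known in other settings. For uncertainty that the input can cancel, they were obtained with noise-free data [9,10] and with noisy data over repeated episodes [11]. Unmatched uncertainty or stochastic noise is treated in [12–14] for models with finitely many parameters. For kernel models with process noise and general costs, [15] bounds the regret by $\sqrt T$ times the maximum information gain of the whole domain, assuming that all candidate policies satisfy a drift condition. We know of no result that gives zero limiting error from noisy data for a non-minimum phase robot with nonparametric dynamics. The difficulty is that the present input depends on the model at states that the robot has yet to visit.

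This paper first shows that the error relative to the BEM cannot vanish in general, even with an exact model. We therefore plan a motion of the learned dynamics instead. The samples are weighted so that one constant confidence multiplier is valid for the whole run and the model updates are square summable. Model errors at future states can then be bounded by errors that are observed later.

The main contribution is Theorem 1. Under the local conditions $\mathcal A_1$–$\mathcal A_4$ below, and with preview and online learning, it strengthens the conclusion of [1] in three ways.

1. The term $\rho$ is absent, $\gamma$ can be prescribed, and $\varpi(t)\to0$. Hence the error converges to zero.
2. The inequality holds at all times on one event of probability at least $\eta$, although the model keeps changing. The noise needs only a bounded conditional variance.
3. The accumulated squared error is $o(\sqrt T)$. It is polylogarithmic for analytic kernels and analytic periodic motions, with an exponent independent of the number of joints.

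Several ingredients come from earlier work. The planning step is stable inversion [4,5], and the feedback gain is Cheng's [16]. The decreasing weights adapt the weighted least squares of Bercu and Guo [17,18]. The splitting of the information gain follows [19], and an unweighted form of our variance limit is in [20]. For the cart pendulum, the upright motion and its dichotomy go back to [21].

Section 2 states the problem. Sections 3 and 4 give the GP model and the controller. Section 5 contains the stability results, Section 6 applies them to pendulum platforms, and Section 7 concludes. Proofs are in the Appendix.

## 2 Balance Motion and Problem Statement

### 2.1 Robot Dynamics and the BEM

The robot has $n$ actuated and $m$ unactuated coordinates, $q=(q_a,q_u)$, and obeys
$$\mathcal S:\quad D(q)\ddot q+H(q,\dot q)=Bu,\qquad B=[I_n\ \ 0]^T. \tag{1}$$
Here $D$ is symmetric positive definite, and $D,H$ are $C^2$. Subscripts $a$ and $u$ denote blocks. Put $z=(q,\dot q)$ and $x=(z,u)\in\mathbb R^d$, $d=3n+2m$, and write (1) as $\ddot q=F(x)$. A *reference* is a $C^3$ function $q_a^d:\mathbb R\to\mathbb R^n$ that is bounded together with its first three derivatives.

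The EIC design sets $e_a=q_a-q_a^d$ and $v^{\rm ext}=\ddot q_a^d-k_pe_a-k_d\dot e_a$. The BEM $q_u^e$ solves $D_{ua}v^{\rm ext}+H_u=0$ at $\dot q_u=0$. The following lemma, proved in Appendix A.1, shows that tracking and convergence to the BEM can be incompatible.

**Lemma 1.** *Let $n=m=1$, let the unactuated equation be $\ddot q_u=q_u+\ddot q_a$, and let $q_a^d=\sin t$. For all bounded gains and every input that keeps $z$ bounded,*
$$\limsup_{t\to\infty}\big|(2k_p-1)e_a+2k_d\dot e_a+2(q_u-q_u^e)\big|\ge\pi/4 .$$

### 2.2 Admissible Balance Motions

A *balance motion* is a bounded solution $x^*=(z^*,u^*)$ of (1) on $\mathbb R$ with $q_a^*=q_a^d$. It is Lipschitz in $t$, because $\ddot q^*$ is bounded and $(D^{-1})_{aa}u^*=\ddot q_a^d+(D^{-1}H)_a$. The linearization of (1) along $x^*$ is
$$D\,\delta\ddot q+M_1\,\delta\dot q+M_0\,\delta q=B\,\delta u, \tag{2}$$
where $M_1=\partial_{\dot q}H$ and $M_0=\partial_q(D(q)\ddot q^*+H)$. We write it as $\delta\dot z=A(t)\delta z+G(t)\delta u$, with transition matrix $\Phi$. Its internal part is
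$$D_{uu}\ddot\zeta+M_{1,uu}\dot\zeta+M_{0,uu}\zeta=0, \tag{3}$$
with transition matrix $\Psi$. Fix $\gamma>0$. We call $x^*$ *admissible* if two conditions hold.

$\mathcal A_1$: Equation (3) is hyperbolic, that is, it has an exponential dichotomy. There are $c,\lambda>0$ and projections $P(t)$ with $\Psi(t,s)P(s)=P(t)\Psi(t,s)$ such that, for $t\ge s$,
$$|\Psi(t,s)P(s)|+|\Psi(s,t)(I-P(t))|\le c\,\mathrm e^{-2\lambda(t-s)}.$$

$\mathcal A_2$: For some $\ell>0$, the Gramian
$$W(t)=\int_t^{t+\ell}\mathrm e^{-2\gamma(s-t)}\Phi(t,s)G(s)G(s)^T\Phi(t,s)^T\,ds \tag{4}$$
is positive definite uniformly in $t$. This property does not depend on $\gamma$.

Condition $\mathcal A_1$ allows unstable internal dynamics. Section 6 verifies both conditions for specific robots.

*Problem Statement*: Without knowing $F$ or $x^*$ exactly, keep the error $e=z-z^*$ small for all $t\ge0$ and drive it to zero. The components of $e$ include $e_a$ and $\dot e_a$.

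## 3 GP-Based Robot Dynamics Model

### 3.1 Weighted GP Model

Let $\mathcal X$ be a compact convex set whose interior contains the closure of $x^*(\mathbb R)$. Let $\mathcal K$ be a kernel on a neighborhood of $\mathcal X$ with $0<\mathcal K(x,x)\le1$. Denote its reproducing kernel Hilbert space by $\mathcal H$, and assume that $\phi(x)=\mathcal K(\cdot,x)$ is a $C^2$ map into $\mathcal H$. Let $\bar F$ be a nominal model, possibly zero.

The sampling period is arbitrary, and we take it as the unit of time. Before the run, $N$ samples are taken at fixed points $x_{-N},\dots,x_{-1}\in\mathcal X$. For $k\ge0$, one sample is taken at $x_k=x(\tau_k)$. The time $\tau_k$ is uniform on $[k,k+1)$ and independent of the $\sigma$-field $\mathcal F_k$ of all earlier samples and sampling times. Put $\mathcal F_k'=\sigma(\mathcal F_k,\tau_k)$ for $k\ge0$ and $\mathcal F_k'=\mathcal F_k$ for $k<0$.

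$\mathcal A_3$: On $\mathcal X$, $F-\bar F=f\in\mathcal H^{n+m}$ with $\|f\|\le\beta$, where $\beta>0$. The labels are $Y_k=f(x_k)+\xi_k$, with $\mathbb E[\xi_k\mid\mathcal F_k']=0$ and $\mathbb E[|\xi_k|^2\mid\mathcal F_k']\le\vartheta^2$.

For smooth $F$ and $\bar F$, the first requirement holds with any Matérn kernel of order greater than two.

Sample $j$ receives a weight $w_j\in(0,1]$, meaning that the GP assigns it noise variance $1/w_j$. The posterior mean and variance from the samples $j<k$ are, componentwise,
$$\mu_k=S_k^{-1}\sum_{j<k}w_jY_j\phi(x_j),\qquad \sigma_k^2(x)=\langle\phi(x),S_k^{-1}\phi(x)\rangle, \tag{5}$$
where $S_k=I+\sum_{j<k}w_j\,\phi(x_j)\otimes\phi(x_j)$. The learned model is $F_k=\bar F+\mu_k$, and its error is $\Delta_k=\mu_k-f$.

Note that $\sigma_k(x)=\sup\{|g(x)|:\langle g,S_kg\rangle\le1\}$, which is nonincreasing in $k$. Suppose that $\phi(O)$ has diameter at most $\epsilon$ and that the samples in the set $O$ have total weight $\Omega$. Any $g$ in this supremum has $\|g\|\le1$ and satisfies $|g(x_j)|\le\Omega^{-1/2}$ at one of those samples. Hence
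$$\sigma_k\le\epsilon+\Omega^{-1/2}\quad\text{on }O. \tag{6}$$

### 3.2 Weight Selection

The initial samples have weight $N^{-1/2}$. Let $v_k=\sigma_k^2(x_k)$, $\psi(\Gamma)=(3+\Gamma)\ln^2(3+\Gamma)$ and $\Gamma_0=0$. For $k\ge0$, set
$$\omega_k=\frac1{\psi(\Gamma_k)},\qquad \Gamma_{k+1}=\Gamma_k+\omega_kv_k,\qquad w_k=\max\Big\{\omega_k,\frac1{N_k}\Big\}. \tag{7}$$
Here $N_k$ counts the indices $0\le j\le k$ for which $v_j$ lies in the same interval $(2^{-l-1},2^{-l}]$ as $v_k$. The weight $\omega_k$ limits the total effect of the noise. The weight $1/N_k$ ensures that rarely visited regions are also learned.

Consider any controller under which the motion on $[k,k+1)$ is $\mathcal F_k$-measurable. Define
$$a_k=\Delta_k(x_k),\qquad \alpha_k^2=\int_k^{k+1}|\Delta_k(x(t))|^2dt,\qquad b_k=\|\mu_{k+1}-\mu_k\|.$$
For the analysis, we stop the run at the first $k$ for which the control is undefined on $[k,k+1)$ or would take $x$ out of $\mathcal X$. From then on the model is frozen, and $w_k,\omega_k,v_k,a_k,\alpha_k$ are set to zero. The next lemma is proved in Appendix A.2.

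**Lemma 2.** *Assume $\mathcal A_3$, let $0<\eta<1$, and put $\kappa^2=7(\beta^2+7\vartheta^2)/(1-\eta)$. On an event $\mathcal E_\eta$ of probability at least $\eta$:*

*(a) $\|\Delta_k\|\le\kappa$ and $|\Delta_k(x)|\le\kappa\sigma_k(x)$ for all $k\ge0$ and $x\in\mathcal X$;*

*(b) $\sum_{k\ge0}\big[\omega_k(|a_k|^2+\alpha_k^2)+b_k^2\big]\le\kappa^2$;*

*(c) $\alpha_k\to0$.*

Unlike the multiplier in [1, Lemma 2], $\kappa$ does not grow with the number of samples.

## 4 GP-Enhanced Planning and Control

### 4.1 Initialization

The controller uses a radius $r>0$ and a continuous guess $\bar x(t)$ of the balance motion. The guess selects the intended motion, for example upright rather than hanging. Let $\mathbf e_0=0$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors.

$\mathcal A_4$: For $t\ge0$ and $0\le i\le d$, $\ |\bar x(t)-x^*(t)|\le r$ and $\sigma_0(\bar x(t)+r\mathbf e_i)\le r^2$.

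Finitely many initial samples suffice for the second inequality. Cover these $d+1$ curves, or all of $\mathcal X$, by $p$ sets with $\epsilon=r^2/2$, and place $N/p$ samples in each. By (6), it is enough that $\sqrt N\ge4p/r^4$. For cart and rotary pendulums, Theorem 2 also obtains the guess from the data.

### 4.2 Control Design

Let $L_k=\ln^2(k+1)$ and $J_k=[k-L_k,\,k+1+L_k]\subset[0,\infty)$. At time $k$, the controller chooses by any measurable rule a continuous *plan* $\hat x_k=(\hat z_k,\hat u_k)$, with $\hat z_k=(\hat q,\dot{\hat q})$, such that
$$\hat q_a=q_a^d,\qquad \ddot{\hat q}=F_k(\hat x_k),\qquad |\hat x_k-\bar x|\le2r\qquad\text{on }J_k. \tag{8}$$
No boundary conditions are imposed. Let $(\hat A,\hat G)$ be the Jacobians of $(\dot q,F_0)$ with respect to $(z,u)$ at $\bar x(t)$, and let $\hat W$ be their Gramian (4). The control is
$$u=\hat u_k(t)-\hat K(t)\big(z-\hat z_k(t)\big),\qquad \hat K=\hat G^T\hat W^{-1},\qquad t\in[k,k+1). \tag{9}$$
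It contains no acceleration feedback.

Below, $C$ denotes constants that depend only on the robot, $x^*$, $\mathcal X$, $\mathcal K$, $\gamma$, $\ell$ and $\kappa$. The same holds for thresholds implied by "small enough". Put $\delta_k(s)=|\Delta_k(x^*(s))|$ and
$$\chi(t)=\delta_k(t)+\int_0^\infty\mathrm e^{-\lambda|t-s|}\delta_k(s)\,ds+\frac r{k+1},\qquad t\in[k,k+1). \tag{10}$$
The following lemma is proved in Appendix A.3.

**Lemma 3.** *Assume $\mathcal A_1$, $\mathcal A_3$ and $\mathcal A_4$ with $r$ small enough. On $\mathcal E_\eta$, for all $k,t\ge0$ and $x\in\mathcal X$,*
$$\delta_k(t)\le Cr^2,\qquad |\nabla\Delta_k(x)|\le C\big(r+|x-x^*(t)|\big). \tag{11}$$
*Moreover, (8) has a solution, and every solution satisfies $|\hat x_k-x^*|\le C\chi\le Cr$ on $[k,k+1)$.*

## 5 Control Stability Analysis

### 5.1 Closed-Loop Dynamics

We work on $\mathcal E_\eta$. Let $K=G^TW^{-1}$ and $V=e^TW^{-1}e$. By $\mathcal A_2$, $V$ is comparable to $|e|^2$. Differentiating (4) gives
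$$\dot W\succeq AW+WA^T+2\gamma W-GG^T.$$
Along $\dot e=(A-GK)e$, with $p=W^{-1}e$, we therefore have
$$\dot V=p^T(AW+WA^T-2GG^T-\dot W)p\le-2\gamma V.$$

By (11), $|\hat A-A|+|\hat G-G|\le Cr$. Gronwall's inequality on $[t,t+\ell]$ gives $|\hat W-W|\le Cr$. For small $r$, the gain $\hat K$ is thus defined, and $|\hat K-K|\le Cr$. Since
$$u-u^*=-\hat Ke+(\hat u_k-u^*)+\hat K(\hat z_k-z^*),$$
Lemma 3 gives
$$|x-x^*|\le C(|e|+\chi). \tag{12}$$
For small $|e|$, Taylor's formula now yields $\dot e=(A-GK)e+O_1$ with $|O_1|\le C(r|e|+|e|^2+\chi)$. By Young's inequality, there are constants $r_1,C_1>0$ such that
$$\dot V\le-\gamma V+\varpi(t),\qquad \varpi:=C_1\chi^2,\qquad\text{whenever } r,|e|\le r_1. \tag{13}$$
At integer times, $\dot V$ denotes the right derivative.

### 5.2 Stability Results

We measure the complexity of the balance motion by the Kolmogorov widths of its image in $\mathcal H$:
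$$\varepsilon_p=\inf_{\dim\mathcal V\le p}\ \sup_{t\ge0}\ \operatorname{dist}\big(\phi(x^*(t)),\mathcal V\big),\qquad \Lambda(T)=\inf_{p\ge1}\big\{p\ln(1+T)+\sqrt T\,\varepsilon_p\big\},$$
where $\mathcal V$ ranges over subspaces of $\mathcal H$. The main result is proved in Appendix A.4.

**Theorem 1.** *Let $\gamma>0$ and $0<\eta<1$, and assume $\mathcal A_1$–$\mathcal A_3$. There are $r_0,C>0$ with the following property. Suppose that $\mathcal A_4$ holds with $r\le r_0$ and that $|e(0)|\le r_0$. Then, under (7)–(9), the following statements hold together with probability at least $\eta$.*

*(i) The run never stops. For all $t\ge0$,*
$$\dot V\le-\gamma V+\varpi(t),\qquad \varpi(t)\le Cr^2,\qquad |x(t)-x^*(t)|\le C\big(\mathrm e^{-\gamma t/2}|e(0)|+r\big).$$

*(ii) $\varpi(t)\to0$, $e(t)\to0$ and $u(t)-u^*(t)\to0$ as $t\to\infty$.*

*(iii) For all $T\ge1$,*
$$\int_0^T\big(\varpi+|e|^2+|u-u^*|^2\big)\,dt\le C\,\Lambda(T)\ln^2\big(2+\Lambda(T)\big).$$

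The weights adapt to $\Lambda$ without knowing it. Appendix A.5 derives the following rates.

**Corollary 1.** *The bound in (iii) is always $O(T^{d/(2d+4)}\ln^3T)$, and hence $o(\sqrt T)$. If $\phi$ is real analytic and $x^*$ lies in the image of a real-analytic map from the $j$-torus into $\mathcal X$, it is $O(\ln^{j+1}T\,(\ln\ln T)^2)$.*

A periodic balance motion with analytic $D,H,q_a^d$ has $j=1$, whatever the number of joints.

## 6 Results for Inverted Pendulum Platforms

### 6.1 2-DOF Cart and Rotary Pendulums

Let $n=m=1$ and $q_u=\theta$, with unactuated equation
$$\ddot\theta+c_0\dot\theta=g\sin\theta+c_1\ddot q_a\cos\theta+c_2\dot q_a^2\sin\theta\cos\theta, \tag{14}$$
where $g,c_1>0$ and $c_0,c_2\ge0$. This is the rotary pendulum of [1], and $c_2=0$ gives the cart pendulum. The next result is proved in Appendix A.6.

**Theorem 2.** *Let the reference satisfy $c_0^2c_1\sup|\ddot q_a^d|\le g^2$, which is automatic if $c_0=0$.*

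*(a) There is exactly one balance motion with $\sup|\theta^*|<\pi/2$, and it is admissible.*

*(b) Assume $\mathcal A_3$ with $\mathcal X\subset\{|\theta|<\pi/2\}$. Theorem 1 remains valid if $\mathcal A_4$ is replaced by $\sigma_0\le r^2$ on $\mathcal X$, and $\bar x$ is any measurably chosen solution on $\mathbb R$ of $\ddot q=F_0(x)$, $q_a=q_a^d$, that stays in $\mathcal X$. Such a solution exists on $\mathcal E_\eta$.*

### 6.2 Slow References and the 3-DOF Pendulum

For general robots, a standard perturbation argument reduces admissibility to a test at rest points. It is given in Appendix A.7.

**Lemma 4.** *Let $h$ be $C^2$ near a compact set $\mathcal Q\subset\mathbb R^n$, with $H_u=0$ at $q=(q_a,h(q_a))$, $\dot q=0$, for $q_a\in\mathcal Q$. Suppose that at each such rest point (2) is controllable and (3) has no eigenvalue on the imaginary axis. Then every reference in $\mathcal Q$ with sufficiently small velocity and acceleration has an admissible balance motion.*

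The 3-link pendulum of [1, Appendix B] can rest at $\theta_3=-\theta_2$. There the last row of $Ds^2+M_1s+M_0$ is
$$\big(D_{31}s^2,\ \ D_{32}s^2-g_0,\ \ D_{33}s^2-g_0\big),\qquad D_{31}\ne0,\quad g_0>0.$$
This row vanishes for no $s\in\mathbb C$, so the Hautus test gives controllability. The internal eigenvalues are $\pm\sqrt{g_0/D_{33}}$. Lemma 4 therefore covers slow references of any amplitude.

### 6.3 Discussion

Theorem 1 concerns a different controller from those in [1], and it measures the unactuated error from $q_u^*$. Lemma 1 shows that the BEM could not be kept as the target. We do not use the structural conditions on the nominal model, the assumed affine bounds or the gain inequality of [1]. In exchange, we use $\mathcal A_1$, $\mathcal A_2$, $\mathcal A_4$, preview and online updates.

The result is local, and $r_0$ is not computed explicitly. Noise enters only through the labels, and the GP retains all samples. We do not claim that the rates are optimal.

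## 7 Conclusion

Near an admissible balance motion and with a sufficiently accurate initialization, GP-based control of an underactuated balance robot achieves zero limiting error from noisy data in one run. The guarantee holds with any prescribed probability below one, and the accumulated error is governed by the complexity of the balance motion. State measurement noise and bounded-memory GP models remain to be treated.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $R$ be the expression inside the absolute value. Here $q_u^e=\sin t+k_pe_a+k_d\dot e_a$, so $2q_u-q_a=\sin t+R$. Multiplying the unactuated equation by $\sin t$ and integrating by parts twice gives $\int_0^T(2q_u-q_a)\sin t\,dt=O(1)$. Hence $T^{-1}\int_0^TR\sin t\,dt\to-1/2$. The mean of $|\sin t|$ is $2/\pi$, which gives the bound. ∎

### A.2 Proof of Lemma 2

*Total weight.* We first show that
$$\sum_{k\ge-N}w_k^2v_k\le7. \tag{15}$$
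The initial samples contribute at most $1$. Since $\Gamma_{k+1}-\Gamma_k\le1$ and $1/\psi$ decreases,
$$\sum_{k\ge0}\omega_k^2v_k=\sum_{k\ge0}\frac{\Gamma_{k+1}-\Gamma_k}{\psi(\Gamma_k)}\le\frac1{\psi(0)}+\int_0^\infty\frac{d\Gamma}{\psi(\Gamma)}\le2.$$
Grouping by dyadic intervals gives $\sum_kv_k/N_k^2\le\sum_{l\ge0}2^{-l}\sum_{i\ge1}i^{-2}<4$. This proves (15).

*Parts (a) and (b).* Let $U_k=\sum_i\langle\Delta_{k,i},S_k\Delta_{k,i}\rangle$, summed over components. Then $U_{-N}\le\beta^2$, $\|\Delta_k\|^2\le U_k$ and $|\Delta_k(x)|^2\le U_k\sigma_k^2(x)$. Drop the index $k$ from $w,v,a,\xi$. The rank-one update of (5) is
$$\Delta_{k+1}=\Delta_k+c\,S_k^{-1}\phi(x_k),\qquad c=\frac{w(\xi-a)}{1+wv}.$$
It gives
$$U_{k+1}=U_k+2c^Ta+v|c|^2+w|a+vc|^2=U_k-w|a|^2+2w\,a^T\xi+\frac{w^2v}{1+wv}|\xi-a|^2.$$
Also $b_k^2\le v|c|^2$, because $S_k^{-2}\preceq S_k^{-1}$. Put $R_k=w|a|^2/(1+wv)$. Since $w,v,a$ are $\mathcal F_k'$-measurable,
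$$\mathbb E[U_{k+1}\mid\mathcal F_k']\le U_k-R_k+\vartheta^2w^2v,\qquad \mathbb E[b_k^2\mid\mathcal F_k']\le R_k+\vartheta^2w^2v.$$
By (15), the process
$$U_k+\sum_{j<k}R_j+\vartheta^2\Big(7-\sum_{j<k}w_j^2v_j\Big)$$
is a nonnegative supermartingale with initial value at most $M=\beta^2+7\vartheta^2$. The maximal inequality gives $\Pr\{\sup_kU_k>\kappa^2\}\le M/\kappa^2$. We also obtain $\mathbb E\sum R_k\le M$ and $\mathbb E\sum b_k^2\le2M$.

For $k\ge0$ we have $\omega_k|a_k|^2\le2R_k$. The weight $\omega_k$ is $\mathcal F_k$-measurable, and $\mathbb E[|a_k|^2\mid\mathcal F_k]=\alpha_k^2$ because $\tau_k$ is uniform. The sum in (b) thus has expectation at most $6M$. By Markov's inequality, (a) or (b) fails with probability at most $7M/\kappa^2=1-\eta$.

*Part (c).* We claim that $v_k\to0$ on every path. Otherwise infinitely many $v_k$ lie in one interval $(2^{-l-1},2^{-l}]$. The corresponding weights are at least $1,\frac12,\frac13,\dots$, so their sum diverges. Cover $\mathcal X$ by finitely many sets as in (6), with $\epsilon^2<2^{-l-1}$. One of them receives infinite weight from these samples. By (6), eventually $\sigma_k^2<2^{-l-1}$ on that set, a contradiction.

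If $0\le v_k\le1$ and $v_k\to0$, then $\mathbb E[v_k\mid\mathcal F_k]\to0$ almost surely [22, Sec. 4.6]. Under (a), $\alpha_k^2\le\kappa^2\,\mathbb E[v_k\mid\mathcal F_k]$. Removing a null set gives (c). ∎

### A.3 Proof of Lemma 3

Since $\|\Delta_k\|\le\kappa$ and $\phi$ is $C^2$, the first two derivatives of $\Delta_k$ are bounded by $C$ on $\mathcal X$. By $\mathcal A_4$ and $\sigma_k\le\sigma_0$, we have $|\Delta_k(\bar x+r\mathbf e_i)|\le\kappa r^2$ for $0\le i\le d$. Taylor's formula gives $|\nabla\Delta_k(\bar x)|\le Cr$, and then (11).

*Linear estimate.* On $J=[t_1,t_2]$, let $\tilde x=(\delta q,\delta\dot q,\delta u)$, with $\delta q=(0,\zeta)$, satisfy
$$\delta\ddot q=\nabla F(x^*)\tilde x+g. \tag{16}$$
Multiplying by $D$ gives (2) with the extra forcing $Dg$. The unactuated rows are (3) forced by $(Dg)_u$. The actuated rows determine $\delta u$ and give $|\tilde x|\le C(|Z|+|g|)$, where $Z=(\zeta,\dot\zeta)$. With $\tilde g=(0,D_{uu}^{-1}(Dg)_u)$, variation of constants gives
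$$\begin{aligned}Z(t)={}&\Psi(t,t_1)P(t_1)Z(t_1)+\Psi(t,t_2)(I-P(t_2))Z(t_2)\\&+\int_{t_1}^t\Psi(t,s)P(s)\tilde g\,ds-\int_t^{t_2}\Psi(t,s)(I-P(s))\tilde g\,ds.\end{aligned}$$
Therefore
$$|\tilde x(t)|\le C\Big(|g(t)|+\int_J\mathrm e^{-2\lambda|t-s|}|g(s)|\,ds+\sum_{i=1,2}\mathrm e^{-2\lambda|t-t_i|}|\tilde x(t_i)|\Big). \tag{17}$$
Omitting the two boundary terms defines a solution $\tilde x=\mathcal Lg$ of (16). It satisfies $\|\mathcal Lg\|_\infty\le C\|g\|_\infty$ for every interval $J$, including $J=\mathbb R$.

*Existence.* The curve $x^*+\tilde x$ satisfies the two equations in (8) exactly when (16) holds with
$$g=\Delta_k(x^*)+R(t,\tilde x),\qquad R=F_k(x^*+\tilde x)-F_k(x^*)-\nabla F(x^*)\tilde x.$$
We have $R(t,0)=0$, and by (11), $R$ is $Cr$-Lipschitz on $|\tilde x|\le3r$. For small $r$, the map $\tilde x\mapsto\mathcal Lg$ is thus a contraction of the ball $\|\tilde x\|_\infty\le r$ into the ball of radius $Cr^2\le r$. Its fixed point solves (8).

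*Error bound.* Every solution of (8) has $|\tilde x|\le3r$, so $|g|\le\delta_k+Cr|\tilde x|$. Fix $t\in[k,k+1)$ and write $[h]=\int_{J_k}\mathrm e^{-\lambda|t-s|}|h(s)|\,ds$. We have $\mathrm e^{-\lambda L_k}\le C/(k+1)$ and
$$\int_{\mathbb R}\mathrm e^{-\lambda|t-s|}\mathrm e^{-2\lambda|s-s'|}ds\le\frac2\lambda\,\mathrm e^{-\lambda|t-s'|}.$$
Applying $[\,\cdot\,]$ to (17) and adding (17) at $t$ gives
$$|\tilde x(t)|+[\tilde x]\le C\chi(t)+Cr\big(|\tilde x(t)|+[\tilde x]\big).$$
For small $r$ the last term is absorbed. Finally, $\chi\le Cr$ by (11). ∎

### A.4 Proof of Theorem 1

The argument is pathwise on $\mathcal E_\eta$.

*Step 1: balance.* By Lemma 3 and Section 5.1, the plans and the gain are defined. While $|e|\le r_1$, inequality (13) holds with $\varpi\le Cr^2$, so $|e(t)|\le C(\mathrm e^{-\gamma t/2}|e(0)|+r)$. For small $r_0$ this is less than $r_1$, and (12) keeps $x$ in the interior of $\mathcal X$. By continuity of $e$, the bounds persist for all time. This proves (i).

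*Step 2: a small-gain inequality.* Let $X_k$ and $\bar\delta_k$ be the $L^2(k,k+1)$ norms of $\chi$ and $\delta_k$. Let $E_k=\sup_{[k,k+1]}|e|$ and $o_k=1/(k+1)$. All these sequences are bounded. Define
$$(\mathcal Th)_k=\sum_{j\ge0}\mathrm e^{-c|k-j|}h_j,\qquad c=\min\{\lambda,\gamma/2\}.$$
By (11), (12) and (i),
$$\delta_k(t)\le|\Delta_k(x(t))|+Cr_0\big(|e(t)|+\chi(t)\big). \tag{18}$$
We claim that, termwise,
$$\bar\delta\le\alpha+Cr_0(E+X),\qquad E\le C(\mathcal TX+o),\qquad X\le C(\mathcal T\bar\delta+\mathcal Tb+o). \tag{19}$$
The first inequality follows from (18). For the second, integrate (13) to obtain $E_k^2\le C\mathrm e^{-\gamma k}+C\sum_{j\le k}\mathrm e^{-\gamma(k-j)}X_j^2$, and take square roots. For the third, split the integral in (10) into the intervals $[j,j+1)$ and use
$$\delta_k(s)\le\delta_j(s)+\sum_{\min(j,k)\le i<\max(j,k)}b_i .$$
After summation over $j$, the coefficient of $b_i$ is at most $C\mathrm e^{-\lambda|k-i|}$. This proves (19).

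Let $\|\cdot\|_*$ be a finite monotone seminorm on bounded sequences with $\|\mathcal Th\|_*\le C\|h\|_*$. For small $r_0$, the terms containing $r_0$ in (19) can be absorbed, which gives
$$\|X\|_*+\|E\|_*\le C\big(\|\alpha\|_*+\|b\|_*+\|o\|_*\big). \tag{20}$$

*Step 3: convergence.* Take $\|h\|_*=\limsup_k|h_k|$. By Lemma 2, the right side of (20) is zero, so $E_k\to0$ and $X_k\to0$. Since $x^*$ is Lipschitz, $\chi$ is Lipschitz on each $[k,k+1)$ with a common constant. Hence $\chi(t)\to0$, and (12) gives (ii).

*Step 4: weighted bounds.* The function $\psi(\Gamma)/(3+\Gamma)^3$ decreases, and $|\Gamma_j-\Gamma_k|\le|j-k|$. Hence $\omega_k/\omega_j\le(1+|j-k|)^3$. For $T\ge1$, take
$$\|h\|_*^2=\sum_{k\ge0}\omega_k(1+k/T)^{-2}h_k^2 .$$
The ratio of the $k$th and $j$th weights is at most $(1+|j-k|)^5$. By Young's convolution inequality, $\mathcal T$ has norm at most $\sum_{l\in\mathbb Z}\mathrm e^{-c|l|}(1+|l|)^{5/2}$. Apply (20) and Lemma 2(b), and let $T\to\infty$:
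$$\sum_{k\ge0}\omega_k(X_k^2+E_k^2)\le C. \tag{21}$$
On $[k,k+1)$, the positive function $\chi-\delta_k$ varies by at most a factor $\mathrm e^\lambda$, so it is at most $\mathrm e^\lambda X_k$. Together with (18) at $t=\tau_k$, this gives $\chi(\tau_k)\le C(|a_k|+E_k+X_k)$ for small $r_0$. By (12), (21) and Lemma 2(b),
$$\sum_{k\ge0}\omega_k|x_k-x^*(\tau_k)|^2\le C. \tag{22}$$

*Step 5: growth of $\Gamma_k$.* Fix $k\ge1$ and a subspace $\mathcal V$ of dimension at most $p$. Put $\varepsilon=\sup_{t\ge0}\operatorname{dist}(\phi(x^*(t)),\mathcal V)$ and $\Theta=1+\sqrt k\,\varepsilon$.

Suppose that $\Gamma_k>\Theta+1$, and let $j_0<k$ be the first index with $\Gamma_{j_0}\ge\Theta$. Then $\Gamma_{j_0}\le\Theta+1$, and $\omega_j\le1/\Theta$ for $j\ge j_0$. For such $j$,
$$S_j\succeq I+\sum_{j_0\le i<j}\omega_i\,\phi(x_i)\otimes\phi(x_i).$$
Using $s\le2\ln(1+s)$ on $[0,1]$ and the determinant formula for rank-one updates, we get
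$$\Gamma_k-\Gamma_{j_0}\le2\ln\det(I+Q),\qquad Q=\big(\sqrt{\omega_i\omega_j}\,\mathcal K(x_i,x_j)\big)_{j_0\le i,j<k}.$$
Write $Q=Q'+Q''$, the sum of the Gram matrices of the projections onto $\mathcal V$ and $\mathcal V^\perp$. The matrix $Q'$ has rank at most $p$ and trace at most $k$. Concavity of $\ln\det$ gives
$$\ln\det(I+Q)\le\ln\det(I+Q')+\operatorname{tr}Q''\le p\ln(1+k)+\operatorname{tr}Q''.$$
Since $\phi$ is Lipschitz, (22) gives
$$\operatorname{tr}Q''=\sum_{j_0\le j<k}\omega_j\operatorname{dist}(\phi(x_j),\mathcal V)^2\le2k\varepsilon^2/\Theta+C.$$
Thus $\Gamma_k\le C(p\ln(1+k)+\sqrt k\,\varepsilon)$. This also holds if $\Gamma_k\le\Theta+1$. Taking infima gives $\Gamma_k\le C\Lambda(k)$.

Finally, $\omega_k$ is nonincreasing. By (12) and (21), the integral in (iii) is at most $C/\omega_{\lfloor T\rfloor}=C\psi(\Gamma_{\lfloor T\rfloor})$. This proves (iii). ∎

### A.5 Proof of Corollary 1

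Divide $\mathcal X$ into $O(h^{-d})$ cells of diameter at most $h$. On each cell, $\phi$ is within $Ch^2$ of an affine map whose values span at most $d+1$ dimensions. Hence $\varepsilon_p\le Cp^{-2/d}$, and we take $p=\lceil T^{d/(2d+4)}\rceil$.

In the analytic case, the composition of $\phi$ with the torus map has exponentially decaying Fourier coefficients. Truncation at degree $O(\ln T)$ gives $\varepsilon_p\le T^{-1/2}$ with $p=O(\ln^jT)$. Hence $\Lambda(T)=O(\ln^{j+1}T)$. ∎

### A.6 Proof of Theorem 2

*Existence.* Put $q_a=q_a^d$ in (14), and define $\theta_0\in[0,\pi/2)$ by $\tan\theta_0=c_1\sup|\ddot q_a^d|/g$. The right side of (14) is nonnegative at $\theta_0$ and nonpositive at $-\theta_0$, and the equation is linear in $\dot\theta$. By the theorem on lower and upper solutions [23], the problem on $[-j,j]$ with zero boundary values has a solution with $|\theta|\le\theta_0$. Since $\theta$ and $\ddot\theta+c_0\dot\theta$ are bounded uniformly in $j$, so are $\dot\theta$ and $\ddot\theta$. The Arzelà–Ascoli theorem gives a solution on $\mathbb R$ with these bounds. The actuated equation then defines a bounded $u^*$.

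*Hyperbolicity.* The substitution $\sinh y=\tan\theta$ turns (14) into
$$\ddot y+c_0\dot y=g\sinh y+(c_2\dot q_a^2+\dot y^2)\tanh y+c_1\ddot q_a. \tag{23}$$
Taking $v=\delta\ddot q_a$ as the input is an invertible feedback transformation. With $\zeta=\delta y$, the linearization becomes
$$\delta\ddot q_a=v,\qquad \ddot\zeta=h\zeta+(\nu-c_0)\dot\zeta+2c_2\dot q_a\tanh y\;\delta\dot q_a+c_1v, \tag{24}$$
where $\nu=2\dot y\tanh y$ and $h=g\cosh y+(c_2\dot q_a^2+\dot y^2)\operatorname{sech}^2y\ge g$. The hypothesis gives $c_0^2|\sinh y|\le g$. Completing the square in $\dot y$, we obtain
$$\tilde h:=h-c_0\nu\ge g\cosh y-c_0^2\sinh^2y\ge g\,\mathrm e^{-|y|}.$$
Along the internal part of (24),
$$\frac d{dt}\Big[\operatorname{sech}^2y\,\big(\zeta\dot\zeta+\tfrac12c_0\zeta^2\big)\Big]=\operatorname{sech}^2y\,\Big[\dot\zeta^2+\tfrac12(h+\tilde h)\zeta^2\Big].$$
A linear system with bounded continuous coefficients has an exponential dichotomy on $\mathbb R$ if some bounded, nondegenerate $C^1$ quadratic form has a uniformly definite derivative along it [24, Ch. 1]. This proves $\mathcal A_1$.

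*Controllability.* Suppose that $\mathcal A_2$ fails for every $\ell$. Then there are times $t_j$ and solutions of $\dot p=-A^Tp$ with $|p(t_j)|=1$ and $\int_{t_j-j}^{t_j+j}|G^Tp|^2dt\le1/j$. Translate by $t_j$ and pass to a locally uniform limit along a subsequence. The limit motion satisfies (23) with the same bounds, so the previous paragraph applies to it. It carries a nonzero adjoint solution with $G^Tp\equiv0$.

This property is preserved by changes of coordinates and by feedback. For (24), with state $(\delta q_a,\delta\dot q_a,\zeta,\dot\zeta)$ and $\bar p=c_0p_4-p_3$, it reads $p_2+c_1p_4\equiv0$ and
$$\dot p_1=0,\quad \dot p_2=-p_1-2c_2\dot q_ap_4\tanh y,\quad \dot p_4=\bar p-\nu p_4,\quad \dot{\bar p}=\tilde hp_4+c_0\bar p.$$
Differentiating $p_2+c_1p_4\equiv0$ gives
$$c_1\bar p=p_1+2(c_2\dot q_a+c_1\dot y)\,p_4\tanh y. \tag{25}$$
If $(p_4,\bar p)$ vanished at some time, it would vanish identically, and so would $p$. Hence $\varrho=|(p_4,\bar p)|>0$. The pair $(p_3,p_4)$ solves the adjoint of the internal dynamics, which also has a dichotomy. Thus $\varrho\to\infty$ in at least one time direction.

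The ratio $\Xi=p_4\bar p/\varrho^2$ satisfies
$$\dot\Xi=\frac{\bar p^2+\tilde hp_4^2}{\varrho^2}+\Big(c_0-\nu-\frac{2\dot\varrho}{\varrho}\Big)\Xi\ge c-C|\Xi|$$
for some $c>0$. It therefore crosses the band $|\Xi|\le c/(2C)$ at most once, and in finite time. So $|\bar p|/\varrho\ge|\Xi|\ge c/(2C)$ for all large $|t|$.

Divide (25) by $\varrho$. In the direction where $\varrho\to\infty$, it follows that $|y|$ is eventually bounded away from zero. By (23), the derivative of the bounded function $\dot y+c_0y-c_1\dot q_a$ then has one sign and is bounded away from zero on a half-line. This is impossible, so $\mathcal A_2$ holds.

*Uniqueness and stability.* Let $\bar y$ solve (23) on $\mathbb R$ with an additive error bounded by $\epsilon$, and let $\bar y$ and $\dot{\bar y}$ be bounded. By the mean value theorem, $w=\bar y-y$ satisfies
$$|\ddot w-h_1w-h_2\dot w|\le\epsilon,\qquad g\le h_1\le C,\quad |h_2|\le C.$$
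Since $w$ is bounded and $C^2$, there is a sequence of times along which $w\to\sup w$, $\dot w\to0$ and $\limsup\ddot w\le0$. Hence $\sup w\le\epsilon/g$, and likewise for $-w$. Landau's inequality $\|\dot w\|_\infty^2\le4\|w\|_\infty\|\ddot w\|_\infty$ then gives $\|\dot w\|_\infty\le C\epsilon$. Taking $\epsilon=0$ completes (a).

*Part (b).* On $\mathcal E_\eta$ we have $|\Delta_0|\le\kappa r^2$ on $\mathcal X$. The existence argument of Appendix A.3, with $J=\mathbb R$ and $x^*$ in place of $\bar x$, gives a solution of the initial model in $\mathcal X$. Every such solution satisfies (23) with $\epsilon=Cr^2$, so $|\bar z-z^*|\le Cr^2$. The actuated component of $F$ is affine in $u$ with coefficient $(D^{-1})_{aa}>0$, so also $|\bar u-u^*|\le Cr^2$. For small $r$, condition $\mathcal A_4$ thus holds on $\mathcal E_\eta$. Lemma 2 allows an $\mathcal F_0$-measurable guess, and Appendix A.4 uses $\mathcal A_4$ only on that event. ∎

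### A.7 Proof of Lemma 4

We use the following result [25, Lecture 6, Prop. 1]. Suppose that a bounded continuous matrix has eigenvalues uniformly away from the imaginary axis and varies sufficiently little on each unit interval. Then the associated linear system has an exponential dichotomy. The permitted variation and the dichotomy constants depend only on the bound, the spectral gap and the dimension.

Let $|\dot q_a^d|,|\ddot q_a^d|\le\epsilon$, and let $x^0(t)=(q^0,0,u^0)$ be the rest point at $q_a^d(t)$. The curve $x^1=(q^0,\dot q^0,u^0)$ satisfies $F(x^1)-\ddot q^0=O(\epsilon)$. By compactness and the cited result, (3) with coefficients taken at $x^0(t)$ has a dichotomy with constants independent of small $\epsilon$. Let $\mathcal L$ be the corresponding operator of Appendix A.3 on $\mathbb R$. The map
$$\tilde x\mapsto\mathcal L\big(F(x^1+\tilde x)-\ddot q^0-\nabla F(x^0)\tilde x\big)$$
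is a contraction of a ball of radius $O(\epsilon)$. Its fixed point gives a balance motion $x^*=x^1+\tilde x=x^0+O(\epsilon)$.

The coefficients along $x^*$ differ from those at $x^0$ by $O(\epsilon)$, so the cited result also gives $\mathcal A_1$. With $\ell=1$, $W(t)$ is within $O(\epsilon)$ of the Gramian of the time-invariant linearization at $x^0(t)$. These Gramians are uniformly positive definite by compactness, which gives $\mathcal A_2$. ∎
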